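# Jump-and-swap local search for half-products is PLS-complete, with scheduling applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Half-products (HP) admit a fully polynomial time approximation scheme. We ask whether it is also easy to find a solution that cannot be improved by complementing one variable (a jump) or by exchanging a 0 and a 1 (a swap). We show that, for data written in binary, this problem is PLS-complete. It is so already for the HP that describes total weighted completion time on two identical machines, even if the weight-to-length ratios of the $n$ jobs agree to within a factor $1+2^{-n}$. When the ratios are equal, every sequence of improving jumps and swaps is known to end after $O(n^4)$ moves. We show that for unequal ratios some sequences have $2^{\Omega(n)}$ moves. PLS-completeness also follows for scheduling with controllable processing times.

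*Keywords:* Quadratic pseudo-boolean functions; Local search; PLS-completeness; Scheduling

## 1. Introduction

A half-product (HP) is a function
$$f(\mathbf x)=-\sum_{1\le i\le n}p_ix_i+\sum_{1\le i<j\le n}q_ir_jx_ix_j,\qquad \mathbf x\in\{0,1\}^n,$$
whose coefficients are nonnegative integers written in binary. Badics and Boros [1] proved that minimizing $f$ is NP-hard and gave a fully polynomial time approximation scheme (FPTAS). Erel and Ghosh [6] reduced the running time to $O(n^2/\varepsilon)$. They also treated the functions $h=K+f$, with $K$ a constant, that arise in scheduling.

An approximate solution may still be improvable by a very small change. A *jump* complements one variable, and a *swap* complements one variable equal to 0 and one equal to 1. Call $\mathbf x$ a *local minimum* if no jump or swap lowers $f$. We ask whether a local minimum can be found in polynomial time, by any method.

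We need two scheduling problems from [6]. In WCT, jobs with lengths $t_j>0$ and weights $w_j>0$ are assigned to two identical machines, and the cost is the total weighted completion time. Each machine processes its jobs in nonincreasing order of the ratios $\rho_j=w_j/t_j$, which is optimal for the given assignment [16]. Number the jobs in this order and let $x_j$ name the machine of job $j$. Two jobs $i<j$ on the same machine contribute $t_iw_j$ to the cost. The cost is therefore $h=K+f$, where
$$q_i=2t_i,\qquad r_j=w_j,\qquad p_j=w_j\sum_{i<j}t_i+t_j\sum_{i>j}w_i. \tag{1}$$
A jump moves one job to the other machine, and a swap exchanges two jobs. If the machines are named by signs $y_j=\pm1$, then
$$2h=\text{const}+\sum_{i<j}y_iy_j\,t_it_j\min\{\rho_i,\rho_j\}. \tag{2}$$

In CONT there is one machine, and job $j$ can be shortened from length $u_j$ at a cost of $v_j$ per unit. We use the usual binary formulation [8], in which a job keeps its length ($x_j=1$) or is shortened to zero ($x_j=0$). With the jobs in nonincreasing order of $w_j/u_j$, the cost is
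$$\sum_{i\le j}u_iw_jx_ix_j+\sum_jv_ju_j(1-x_j). \tag{3}$$

The class PLS [9] consists of the local search problems for which an initial solution, the cost of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A PLS-reduction maps instances forward and solutions backward, both in polynomial time, so that local optima go to local optima. We use one completeness result, due to Johnson et al. [9]. Given a Boolean circuit computing the binary digits of an integer $V(\mathbf z)$, it is PLS-complete to find an input $\mathbf z$ at which no change of a single bit increases $V$. This problem is called FLIP.

Earlier work on HP has dealt mainly with exact and approximate global minimization [1,6,8,10,11]. For weighted completion time, Brueggemann et al. [3] and Correa and Muñoz [4] bound the quality of local optima. The latter use an inner-product form of the cost similar to (2). The time needed to reach a local optimum has been studied for the make-span, by Brucker et al. [2] for jumps and by Rohwedder et al. [14] for larger moves.

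The result closest to our question is Theorem 1.4 of [14]: for the make-span on two identical machines, every sequence of improving jumps and swaps has length $O(n^4)$. By (2), the same bound holds for WCT with equal ratios, since $h$ then increases with the difference between the two loads. For moves of three jobs, [14] gives exponentially long sequences. PLS-completeness is known for other multiprocessor models with larger moves [5]. It is also known for general quadratic pseudo-boolean functions [15], and for cuts in arbitrary graphs whose edge weights are products of node weights [7]. In the last two problems, one may choose which pairs of variables interact. In WCT every pair interacts, and two numbers per job determine all the interactions.

We prove that finding a local minimum under jumps and swaps is PLS-complete for WCT, and hence for HP and CONT (Theorem 2). Thus no polynomial time algorithm exists unless every problem in PLS has one. We also prove, with no complexity assumption, that WCT has improving sequences of exponential length (Theorem 3). We know of no earlier result of either kind for these problems and moves.

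In Section 2 we encode a circuit in an auxiliary function $E$. In Section 3 we express $E$ through particles on a line, and then replace the particles by jobs. The use of two copies of a circuit that take turns comes from Krentel [12] and Schäffer and Yannakakis [15]. Our gate tokens resemble the watched literals of satisfiability solvers [13]. The main new task is to let wires pass over gates although everything interacts.

## 2. E-minimization

Each circuit node will be true, false or blank. A wire that passes over a node cannot distinguish true from false, but it pays a penalty if the node is blank. A copy of the circuit must therefore be erased before it can be evaluated on a new input. A phase bit chooses between erasing and evaluating.

### 2.1. Construction

Take a circuit with nodes $1,\dots,N$. The first $m$ nodes are the inputs. Every other node is a NOR gate with two predecessors, possibly equal, that have smaller numbers. On input $\mathbf z\in\{0,1\}^m$, the circuit computes an integer $V(\mathbf z)\ge0$ and a vector $S(\mathbf z)\in\{0,1\}^m$. The digit of $V$ of weight $2^k$ appears at gate $o_k$, and bit $i$ of $S$ appears at gate $s_i$. We may assume that these gates are distinct. Put
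$$\beta_v=10^{N+1-v}\quad(0\le v\le N),\qquad Z=100\beta_0.$$

There are two *sides*, 0 and 1. On side $X$, node $v$ has two binary variables $a_v^X$ and $b_v^X$. There is also a control bit $c$, and all these variables are called *switches*. We write $c^X=1$ if $c=X$, and $c^X=0$ otherwise. The phase bit is $d$. We omit the superscript when the side is clear. For $0\le u<v\le N$, let
$$U^X(u,v)=\sum_{u<k<v}2\beta_k\,(1-a_k^X-b_k^X).$$

The remaining variables are *tokens*. A token has a mass and occupies one of two or three options. Each option has a cost that depends on the switches.

*Gate tokens.* On each side, every gate $v$ has two $a$-tokens, one for each predecessor $u$. The options of an $a$-token and their costs are
$$\text{home: }\ \beta_va_v,\qquad \text{away at }u:\ \ U(u,v)+\beta_u(2-a_u-2b_u).$$
The gate also has one $b$-token, with a home option and an away option for each predecessor $u$:
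$$\text{home: }\ 2\beta_vb_v,\qquad \text{away at }u:\ \ U(u,v)+\beta_u(1-a_u)-\beta_va_v.$$

*Value tokens.* On each side $X$, every digit $k$ has one token. With $o=o_k$, its costs are
$$\text{home: }\ 0,\qquad \text{away: }\ U(0,o)+\beta_o(1-a_o)-\gamma c^X.$$
Here $\gamma=2^kW/M$, where $M$ is the mass of the token and $W$ is fixed below.

*Links.* For each side $X$, with $Y=1-X$, and each input $i$, there are four tokens called links from $X$ to $Y$. Their costs are
$$\begin{aligned}
\text{source: }&\ U^Y(0,i)-\tau+\omega,\\
\text{target: }&\ 2\beta_0c^Y+U^X(0,s_i)-\sigma+\theta+\omega.
\end{aligned}$$
Writing $\beta=\beta_{s_i}$, $(a',b')=(a_{s_i}^X,b_{s_i}^X)$ and $(a,b)=(a_i^Y,b_i^Y)$, the parameters are as follows.

| Type | $\sigma$ | $\tau$ | $\theta$ | $\omega$ |
|---|---|---|---|---|
| 1 | $\beta(a'+2b')$ | $2a$ | $3\beta/2$ | $a$ |
| 2 | $\beta a'$ | $\beta_ia+2b$ | $\beta/2$ | $b$ |
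| 3 | $\beta(a'+2b')$ | $2a$ | $\beta-1$ | $0$ |
| 4 | $\beta(a'+2b')$ | $2a$ | $2\beta-1$ | $0$ |

Types 1 and 2 will copy a bit, and types 3 and 4 will detect a wrong copy. The source cost minus the target cost is
$$\Delta+\sigma-\tau-\theta,\qquad\text{where}\quad \Delta=U^Y(0,i)-U^X(0,s_i)-2\beta_0c^Y. \tag{4}$$

*Masses.* The token masses and $W$ are the consecutive powers $Z,Z^2,Z^3,\dots$, assigned from largest to smallest in this order:

1. the gate tokens, by increasing $v$, with $a$-tokens before $b$-tokens for the same $v$;
2. the value tokens;
3. the number $W$;
4. the links, by increasing $i$, and by increasing type for the same $i$.

Remaining ties are broken arbitrarily. In particular, $0<\gamma\le 2^N/Z<1$. Let $M_{\max}$ be the largest token mass, and let $\Lambda_v^X\ge ZM_{\max}$ be any integers.

Let ACT be the number of switches $a_v^X,b_v^X$ that equal 1, plus the number of gate and value tokens that are away. Then $2\,\mathrm{ACT}\le24N<\beta_0$. Let ALARM be the number of type 4 links at source minus the number of type 3 links at source. Define the integer-valued function
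$$E=\sum_{\text{tokens}}\text{mass}\times\text{cost}+\sum_{X,v}\Lambda_v^Xa_v^Xb_v^X+\Big[(2d-1)\,\mathrm{ACT}+\beta_0d\,(1-2\,\mathrm{ALARM})\Big].$$
We call the bracket the *phase term*. A *move* changes one switch, the option of one token, or $d$.

We shall use two facts repeatedly.

**(D)** Let $M=Z^k$ with $k\ge1$. Complementing a switch changes the combined contribution of the phase term and all tokens of mass less than $M$ by less than $M/10$. Moving a token changes the phase term by less than $M/10$.

Indeed, $|U(u,v)|<2\beta_0/9$, and every cost has absolute value below $3\beta_0$. The lighter tokens thus change by at most $6\beta_0M/(Z-1)<0.07M$ in total. The phase term changes by at most $2\beta_0\le0.02M$.

**(M)** Every cost is nonincreasing in each $a_v^X$ and $b_v^X$, with these exceptions only:

- For a gate $v$, the home cost of its $a$-tokens increases with $a_v$, and that of its $b$-token increases with $b_v$.
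- For an input $i$, the target cost of the type 1 link into it increases with $a_i$, and that of the type 2 link increases with $b_i$.

This is read directly from the costs.

### 2.2. Local minima

Call a state *settled* if no move lowers $E$, except possibly the move that complements $c$. Call side $X=c$ *active* and side $Y=1-c$ *passive*.

In a settled state $a_vb_v=0$ at every node, since otherwise setting $a_v=0$ lowers $E$ by (D). We call a node *true* if $a_v=1$, *false* if $b_v=1$, and *blank* otherwise. An away option at $u$ of a token of gate $v$ is *justified* if no node strictly between $u$ and $v$ is blank, and $u$ is false for an $a$-token or true for a $b$-token.

**Lemma 1.** *The following hold in a settled state.*

*(i) Every gate token that is away occupies a justified option.*

*(ii) A true gate has both of its $a$-tokens away. A false gate has its $b$-token away.*

*(iii) All links into the active side are at source.*

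*(iv) The links from the active side to input $i$ of the passive side contribute 0 or 1 to ALARM. They contribute 1 exactly when $\Delta=0$ and either $a'=1,\ a=0$ or $b'=1,\ a=1$.*

**Proof.** (i) An unjustified option costs at least $\beta_{v-1}-\beta_v=9\beta_v$, while home costs at most $2\beta_v$. By (D), sending the token home would lower $E$.

(ii) Suppose that $a_v=1$ and that an $a$-token of $v$, of mass $M$, is at home. Setting $a_v=0$ saves $\beta_vM$ on this token and does not raise the cost of the other $a$-token. All other tokens whose costs involve $a_v$ are lighter, so $E$ falls by (D). The same argument applies to $b_v$, because the costs of the $a$-tokens of $v$ do not involve $b_v$.

(iii) The quantity (4) is an integer. By (D), a link is at source if (4) is negative, and at target if it is positive. For a link into the active side, $\Delta<-\beta_0$, $\sigma<\beta_0$ and $\tau,\theta\ge0$, so (4) is negative. These inequalities hold in every state.

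(iv) For types 3 and 4, $\Delta+\sigma-\tau$ is even and $\theta$ is odd, so there is no tie. The contribution is 1 if
$$\beta-1<\Delta+\beta(a'+2b')-2a<2\beta-1, \tag{5}$$
and 0 otherwise. Now $\Delta$ is a combination of $2\beta_1,\dots,2\beta_{s_i-1}$ with coefficients in $\{-1,0,1\}$. If $\Delta\ne0$, then $|\Delta|>\beta_{s_i-1}=10\beta$ and (5) fails. If $\Delta=0$, then (5) holds in just the two stated cases. □

**Lemma 2.** *In a settled state, $\mathrm{ALARM}=0$ and $d=0$.*

**Proof.** By Lemma 1, $\mathrm{ALARM}\ge0$. Changing $d$ from 0 to 1 adds $2\,\mathrm{ACT}+\beta_0(1-2\,\mathrm{ALARM})$ to $E$. Hence $d=0$ if $\mathrm{ALARM}=0$, and $d=1$ otherwise. Suppose that $\mathrm{ALARM}\ge1$ and $d=1$. The phase term then rewards every decrease of ACT.

We first show that all value and gate tokens of the passive side $Y$ are at home. A value token of $Y$ has nonnegative away cost, as $c^Y=0$, so it is at home. Suppose that some gate of $Y$ has a token away, and let $v$ be the last such gate.

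Only the tokens of $v$ can have current costs that involve node $v$ of $Y$. Tokens of earlier gates never involve it, and those of later gates are at home. Links from $X$ to $Y$ involve no gates of $Y$. Links from $Y$ to $X$ are at source, where their costs involve only inputs of $X$.

If $v$ is true, its $a$-tokens are away. Both predecessors are then false, so its $b$-token is at home. None of these three costs involves $a_v$. If $v$ is false, its $b$-token is away, and none of the three costs involves $b_v$. In either case, making $v$ blank lowers $E$ by 1. If $v$ is blank, a justified option and the home option both cost 0, so sending the token home lowers $E$ by 1. Every case is a contradiction, which proves the claim.

Now take an input $i$ of $Y$ that contributes to ALARM, so that $\Delta=0$ for its links. The only current costs that involve its switches $a,b$ belong to links from $X$ to $Y$ with index at least $i$. By Lemma 1(iv), there are three cases.

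- If $b'=1$ and $a=1$, the type 1 link is at target, since $2\beta-2>3\beta/2$. Set $a=0$.
- If $a'=1$ and $a=b=0$, the type 1 link is at source, since $\beta<3\beta/2$. Set $a=1$.
- If $a'=1$, $a=0$ and $b=1$, the type 2 link is at target, since $\beta-2>\beta/2$. Set $b=0$.

In each case, the cost of the named link falls by 1 and the product $ab$ remains 0. No heavier token is affected; in the third case this is because the type 1 link does not involve $b$. By (D), $E$ falls, a contradiction. □

**Theorem 1.** *In a settled state, no node is blank, and the inputs $\mathbf z^X$ and $\mathbf z^Y$ of the active and passive sides satisfy $\mathbf z^Y=S(\mathbf z^X)$. If $V(\mathbf z^Y)>V(\mathbf z^X)$, then complementing $c$ lowers $E$.*

**Proof.** By Lemma 2, $d=0$, so the phase term rewards every increase of ACT. Thus no blank node can be made true or false without raising the cost of some token. Order the nodes as follows: inputs of $X$, gates of $X$, inputs of $Y$, gates of $Y$, each group by increasing number. Suppose that there is a blank node, and take the first.

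If it is an input of $X$, the links into it are at source. By (M), it can be made true without raising any cost.

If it is a gate, all earlier nodes on its side are non-blank. When both predecessors are false, both $a$-tokens have justified options. These cost 0, as does home, so the phase term forces both tokens to be away. By (M), the gate can be made true without raising any cost. When a predecessor is true, the $b$-token is away for the same reason, and the gate can be made false.

If it is an input $i$ of $Y$, then $\Delta=0$ for the links into it. By (4), the type 1 link is at source when gate $s_i$ of $X$ is true, and the type 2 link is at source when that gate is false. By (M), the input can be made true or false, respectively, without raising any cost.

Hence no node is blank. By Lemma 1(i) and (ii), each side holds a correct evaluation of the circuit. All links from $X$ to $Y$ have $\Delta=0$. Since $\mathrm{ALARM}=0$, Lemma 1(iv) gives $\mathbf z^Y=S(\mathbf z^X)$.

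A value token has away cost at most 0 if its digit is 1, and more than 9 if its digit is 0. It is therefore away exactly when its digit is 1. Complementing $c$ thus changes the contribution of the value tokens by
$$-W\big(V(\mathbf z^Y)-V(\mathbf z^X)\big).$$
The gate tokens are unaffected, and by (D) the rest of $E$ changes by less than $W/10$. As $V$ is integer-valued, the last assertion follows. □

## 3. h-minimization

### 3.1. Particles on a line

A *placement problem* has a bit $d$ and a set of particles whose masses $M_g$ are distinct powers of ten, each at least 10. Each particle owns two or three options and occupies one of them. Option $j$ lies at a rational point $\pi_j>0$, and these points are distinct. Let $x_j$ indicate that option $j$ is occupied, and let $P_g$ be the point occupied by particle $g$. The objective is
$$\Phi=\sum_{g<g'}M_gM_{g'}\min\{P_g,P_{g'}\}+\sum_j(\ell_j+\ell_j'd)\,x_j, \tag{6}$$
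where $\ell_j,\ell_j'$ are arbitrary rationals. A move changes $d$ or the option of one particle.

Call a term *simple* if it depends only on $d$ and the option of one particle. The second sum in (6) can represent any sum of simple terms.

**Lemma 3.** *One can choose the numbers $\Lambda_v^X$, and construct in polynomial time a placement problem with the same states and moves as $E$, so that $|\Phi-E|\le1/5$ in every state.*

**Proof.** Every token becomes a particle of the same mass. Let $\bar M$ be the total token mass, and let $T$ be the least power of ten with $T\ge40(N+1)\beta_0\bar M^2$. The switches become particles with masses $T,T^2,\dots,T^{4N+1}$, where each $b_v^X$ is heavier than $a_v^X$.

A switch $e$ of node $v$, with mass $M_e$, receives an interval $I_e$ of length $2\beta_v/M_e$. The interval $I_c$ has length $2\beta_0/M_c$. Starting at 0, lay the intervals of
$$a_N^0,\dots,a_1^0,\ c,\ a_1^1,\dots,a_N^1$$
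end to end from left to right. Let $O$ be the midpoint of $I_c$, so that side 0 lies to the left of $O$ and side 1 to the right. The interval of $b_v^X$ starts at the midpoint of the interval of $a_v^X$ and extends away from $O$. It lies inside that interval.

The options of a switch are the endpoints of its interval. For a node switch, the value 1 is the endpoint farther from $O$. For $c$, it is the right endpoint.

Let $\phi_e(\pi)$ be the length of the part of $I_e$ between $O$ and a point $\pi$. For an interval $I=[p,p+\lambda]$ and a bit $e$, we have
$$\min\{\pi,p+\lambda e\}=\min\{\pi,p\}+e\,|I\cap(-\infty,\pi]|.$$
Apply this to each switch, with $1-e$ in place of $e$ on side 0. Up to simple terms, a token of mass $M$ at a point $\pi$ on side $X$ then interacts with the switches through $M$ times the *field*
$$M_c\,\phi_c(\pi)\,c^X+\sum_{e\ne c}M_e\,\phi_e(\pi)\,e.$$

Put $F_v^X=\beta_0c^X+\sum_{1\le u<v}2\beta_u(a_u^X+b_u^X)$. As $\pi$ moves outward from $O$, the field takes each of the forms
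$$(\beta_0-\gamma)c^X,\quad F_v+2a_v,\quad F_v+\beta_va_v,\quad F_v+\beta_va_v+2b_v,\quad F_v+\beta_v(a_v+2b_v).$$
The first three are attained exactly. The last two are attained in the interval of $b_v$, with an error of at most $2\beta_v/T$ in the coefficient of $a_v$.

Place the token options at the points with the following fields.

| Token | Fields at its options | Cost minus field, up to a constant |
|---|---|---|
| $a$-token | home: $F_v+\beta_va_v$; away: $F_u+\beta_ua_u$ | $-F_v$ |
| $b$-token | home: $F_v+\beta_v(a_v+2b_v)$; away: $F_u+\beta_u(a_u+2b_u)$ | $-F_v-\beta_va_v$ |
| value | home: $F_o+\beta_oa_o$; away: $(\beta_0-\gamma)c^X$ | $-F_o-\beta_oa_o$ |
| link | source: $F_{s_i}^X+\sigma$; target: $F_i^Y+\tau$ | $\beta_0c^Y-F_i^Y-F_{s_i}^X-\sigma-\tau+\omega$ |

The last column follows from $U(u,v)=\text{const}-F_v+F_{u+1}$ and $c^X+c^Y=1$. Each entry is affine in the switches and is the same for all options of the token. Only the omitted constant depends on the option. Hence cost and field differ by a sum of simple terms.

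The interaction of two switches whose intervals have disjoint interiors is simple. The interaction of $a_v^X$ and $b_v^X$ equals $2\beta_vM_{a_v^X}\,a_v^Xb_v^X$ up to simple terms. We take
$$\Lambda_v^X=2\beta_vM_{a_v^X}\ge T\ge ZM_{\max}.$$
The phase term is also a sum of simple terms.

We can therefore choose $\ell_j,\ell_j'$ so that $\Phi-E$ consists only of the field errors and the interactions between tokens. All points lie in $[0,(4N+2)\beta_0/T]$, so
$$|\Phi-E|\le\frac{2\beta_0\bar M}{T}+\frac{(4N+2)\beta_0\bar M^2}{T}\le\frac1{10}.$$

Finally, let $\hat M$ be the total mass of all particles. Shift the points to the right by at most $1/(10\hat M^2)$ each, so that they become positive and distinct. This changes $\Phi$ by at most $1/10$. All the numbers used have polynomially many digits. □

### 3.2. From particles to jobs

WCT has no free linear terms, and it does not force a particle to occupy exactly one option. The next procedure obtains both from the balance of the machine loads. Here $M_j$ denotes the mass of the particle that owns option $j$.

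**Procedure BUILD_WCT:**

*Step 0:* Number the options $1,\dots,k$ so that $0=\pi_0<\pi_1<\dots<\pi_k$. Set $\mu_j=(\pi_{j-1}+\pi_j)/2$ and $\eta_j=10^j\max_iM_i$.

*Step 1:* For $j=1,\dots,k$, determine $\xi_j$ from
$$\sum_{i\le j}\xi_i-\sum_{i=1}^k\eta_i\min\{\pi_j,\mu_i\}=\frac{2\ell_j+\ell_j'}{M_j}+\sum_{i\ne j}M_i\min\{\pi_i,\pi_j\}. \tag{7}$$

*Step 2:* Choose successively the least powers of ten $\eta_k<L_1<\dots<L_k$ with $|\xi_j|/L_j<(\pi_j-\pi_{j-1})/2$.

*Step 3:* Create the following $n=3k+2$ jobs. In the last row, $M'$ is the total mass of the particles that have three options.

| Job | Nominal length $\bar t$ | Offset | Correction $\alpha$ |
|---|---|---|---|
| option job $j$ | $M_j$ | $\pi_j$ | $\ell_j'$ |
| long job $j$ | $L_j+\eta_j$ | $\mu_j$ | $0$ |
| short job $j$ | $L_j$ | $\mu_j+\xi_j/L_j$ | $0$ |
| phase job | $1$ | $0$ | $0$ |
| anchor | $M'+\sum_j\eta_j$ | $0$ | $\sum_j\ell_j'$ |

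*Step 4:* For a large integer $B$, specified below, give each job the length $t=\bar t+\alpha/B$ and the weight $w=(B+\text{offset})\,t$. Clear denominators by a common factor, which only rescales $h$.

Given a schedule, let a job have sign $+1$ if it shares the anchor's machine, and $-1$ otherwise. Call the schedule *regular* if all short jobs are positive, all long jobs are negative, and exactly one option job of each particle is positive.

A regular schedule encodes a state of the placement problem. The positive option jobs are the occupied options, and the phase job has sign $2d-1$. Every state is encoded in this way. Moving a particle is a swap, and changing $d$ is a jump.

**Lemma 4.** *One can compute in polynomial time an integer $B_0$ such that, for every $B\ge B_0$:*

*(i) every local minimum of the WCT instance is regular;*

*(ii) if a move lowers $\Phi$ by at least $1/2$, the corresponding jump or swap of a regular schedule lowers $h$.*

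**Proof.** We work before denominators are cleared. Sum over all jobs to define
$$D=\sum_iy_i\bar t_i,\qquad A=\sum_iy_i\alpha_i,\qquad J=\sum_{i<j}y_iy_j\bar t_i\bar t_j\min\{\text{offset}_i,\text{offset}_j\}.$$
None of these depends on $B$. Each ratio is $B$ plus the offset, so (2) gives
$$2h=\text{const}+\tfrac12BD^2+DA+J+\text{err}. \tag{8}$$
The constant does not depend on the schedule, and every term of err contains a factor $1/B$ or $1/B^2$.

By summing absolute values of coefficients, we can compute an integer $C\ge1$ such that $|DA+J|\le C$ and $|\text{err}|\le C/B$ for all schedules and all $B\ge1$. We also require $C\ge|\alpha_i|$ for all $i$. Take $B_0=10C$. Then all lengths are positive and $|\text{err}|\le1/10$.

(i) By the choice of the anchor's length,
$$D=(2d-1)+2\sum_\lambda\delta_\lambda\lambda.$$
Here $\lambda$ ranges over the particle masses, the $\eta_j$ and the $L_j$. These are distinct powers of ten, each at least 10. The coefficients are as follows.

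- For a particle mass, $\delta_\lambda+1$ is the number of positive option jobs of that particle.
- For $\lambda=\eta_j$, $\delta_\lambda$ is 1 if long job $j$ is positive, and 0 otherwise.
- For $\lambda=L_j$, $\delta_\lambda+1$ is the number of positive jobs among long job $j$ and short job $j$.

Thus $|\delta_\lambda|\le2$, and a schedule is regular exactly when all $\delta_\lambda$ vanish.

In an irregular schedule, take the largest $\lambda$ with $\delta_\lambda\ne0$. The other terms of $D$ total at most $4\lambda/9$ in absolute value. So $D$ has the sign of $\delta_\lambda$, and $|D|>\lambda$.

If $\lambda$ is a particle mass, jump one of its option jobs that has this sign. If $\lambda=L_j$, both jobs of the pair have this sign, and we jump the short one. If $\lambda=\eta_j$, then $\delta_{L_j}=0$, so the long job is positive and the short job negative, and we swap them.

In each case $D$ changes by $2\lambda$ against its sign, so the integer $D^2$ falls. By (8), $2h$ falls by at least $B/2-2C-1/5>0$.

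(ii) In a regular schedule, $D=2d-1$ and $A=2\sum_j\ell_j'x_j$. Hence $D^2=1$ and
$$DA=4d\sum_j\ell_j'x_j-2\sum_j\ell_j'x_j.$$

Up to a constant, pairs of option jobs contribute to $J$ the amount
$$4\sum_{i<j}x_ix_jM_iM_j\min\{\pi_i,\pi_j\}-2\sum_jx_jM_j\sum_{i\ne j}M_i\min\{\pi_i,\pi_j\}.$$

By Step 2, the offsets of long job $i$ and short job $i$ both lie in $(\pi_{i-1},\pi_i)$. The interaction of option job $j$ with all long and short jobs is therefore $(2x_j-1)M_j$ times the left side of (7). All remaining terms of $J$ are constant on regular schedules.

Adding these expressions and using (7), we get $DA+J=4\Phi+\text{const}$. A decrease of $1/2$ in $\Phi$ thus lowers $2h$ by at least $2-1/5$. □

### 3.3. Complexity of local search

**Theorem 2.** *Finding a local minimum under jumps and swaps is PLS-complete for WCT, even when $\max_j\rho_j\le(1+2^{-n})\min_j\rho_j$. It is also PLS-complete for HP and for CONT.*

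**Proof.** There are $O(n^2)$ neighbors, so all three problems belong to PLS.

Given an instance $V$ of FLIP, let $S(\mathbf z)$ be the first single-bit change of $\mathbf z$ that increases $V$, or $\mathbf z$ itself if there is none. A NOR circuit for $V$ and $S$ can be built in polynomial time. Construct $E$, then $\Phi$, and then the WCT instance with $B=\max\{B_0,\lceil2^n\pi_k\rceil\}$. All ratios lie in $[B,B+\pi_k]$, as required. The whole construction takes polynomial time.

A move that lowers $E$ lowers it by at least 1. By Lemma 3 it lowers $\Phi$ by at least $3/5$, and by Lemma 4(ii) it lowers $h$. By Lemma 4(i), every local minimum of WCT therefore encodes a state in which no move lowers $E$.

Let $\mathbf z$ be the input of the active side in that state. Theorem 1 gives $V(S(\mathbf z))\le V(\mathbf z)$, so $\mathbf z$ solves FLIP. It can be read from the schedule in polynomial time. Schedules that encode no such input are mapped to $\mathbf 0$.

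The result for HP follows from (1). For CONT, take the coefficients in (1) and set $u_j=q_j$, $w_j=r_j$ and $v_j=r_j+p_j/q_j$. The ratios $w_j/u_j$ are nonincreasing, and (3) equals $f$ plus a constant. Multiplying all $w_j$ and $v_j$ by a common denominator makes the data integer. □

**Theorem 3.** *For infinitely many $n$, there is a WCT instance with $n$ jobs, and data of polynomially many digits, that has a sequence of $2^{\Omega(n)}$ improving jumps and swaps.*

**Proof.** Read $\mathbf z$ as an $m$-digit binary number. Let $V(\mathbf z)=\mathbf z$ and $S(\mathbf z)=\mathbf z+1 \bmod 2^m$. This circuit has $O(m)$ nodes, so $n=\Theta(m)$. As in the last proof, it suffices to find a long improving sequence for $E$.

Suppose that the active inputs are all true or false, and that all links into them are at source. While $c$ is unchanged, no improving move alters this situation or the value of an active input. The links stay at source by the inequalities in the proof of Lemma 1(iii). Setting both switches of an input to 1 is excluded by (D). Making an input blank raises the cost of its type 1 or type 2 link by 1. By (M) it lowers no cost, and it saves at most 1 in the phase term.

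Start in such a state with active input $\mathbf z=0$. Make improving moves that leave $c$ unchanged until the state is settled. By Theorem 1, the passive input is now $\mathbf z+1$, and complementing $c$ is improving. Complement $c$, and move to source every link into the new active side that is not already there. These moves are also improving.

We are back in the starting situation, with $\mathbf z+1$ in place of $\mathbf z$. This can be done $2^m-1$ times. □

### 3.4. Remarks

1. Theorem 2 extends to every neighborhood that contains all jumps and swaps and can be searched in polynomial time, because its local minima are among those considered here. An example is the change of at most $k$ variables, for any fixed $k\ge2$.

2. Large numbers are necessary. Each improving move lowers $f$ by at least 1, so local search takes polynomial time when the data are polynomially bounded. There is no conflict with the FPTAS of [6], since the improvements used in our reduction are exponentially small relative to the objective.

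3. Theorem 3 gives one long improving sequence. We do not claim that all improving sequences from its starting point are long, or that the reduction is tight in the sense of [15].

## 4. Conclusion

Although half-products can be approximated to any relative accuracy by an FPTAS, finding a local minimum under jumps and swaps is as hard as any problem in PLS. For weighted completion time on two machines, an exponentially small spread of the ratios separates this hardness from the polynomial behavior of the make-span. Our proof uses swaps in an essential way, and it leaves open the complexity of local search with jumps alone. It also does not cover the earliness-tardiness and completion time variance problems treated in [6].
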